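# A BALL CAN MENTOR EVERY RECOVERABLE ISOTROPIC BODY: AN INVERSE-SQUARE LAW FOR THE CROSS-EMBODIMENT VALUE GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In implicit imitation, a learning agent (observer) takes its value baseline from an action-free trajectory of another agent (mentor), which may be as simple as a ball. We ask why this baseline should be accurate when the two bodies share only a position. We consider any stochastic observer with bounded steps whose initial posture and heading are worth at most a fixed number of steps in a straight run. The task is to reach a goal in a maze where hitting a wall ends the episode. We prove that the observer's optimal value lies between the values of a ball in the same maze with its walls thickened and thinned by $w$, up to a relative speed error of $\tilde O(1/w^2)$ and a polylogarithmic delay. This requires $w$ and the goal radius to exceed a polylogarithmic threshold, and it assumes nothing about the shape of the maze. The lower value is attained from one ball trajectory and a near-optimal straight-running controller, without interaction with the maze. For a fixed maze shape enlarged by a factor $L$, with start and goal away from the walls, the entire difference in embodiment is worth $\tilde O(L^{1/3})$ steps if the shape is a Lipschitz domain, and polylogarithmically many steps if it is a planar polygon. The exponents $2$ and $1/3$ are optimal, for both optimistic and pessimistic errors.

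## 1 INTRODUCTION

Experience collected by one agent can guide reinforcement learning (RL) in another (Price & Boutilier, 2003). This is most useful when the agent supplying the experience is much simpler than the agent using it. A route through a maze is easy to obtain for a ball and hard to discover for a legged robot that is rewarded only at the goal.

Mentor-Baseline Implicit Imitation Learning (MB-I2L; Anonymous, 2026) exploits this asymmetry. It turns the return-to-go of one ball trajectory into a baseline for an Ant, matching states by position alone. Its analysis bounds the performance loss in terms of the *value gap* between this baseline and the observer's optimal value, but it gives no general bound on the gap. Bounds that compare the two agents one transition at a time do not help, since a step of an Ant does not resemble a step of a ball.

We show that no such resemblance is needed. It suffices that the observer can recover from its postures and runs equally well in every direction. Its optimal value in every maze is then determined, up to a small error, by one number: its effective running speed.

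The size of the error is less obvious than its decay. A noisy body that tracks a path within distance $w$ might have to correct itself every $w$ steps, which would give a relative error of order $1/w$. We show that a body running at nearly its top speed cannot drift sideways much faster than a random walk, whatever its gait. Corrections are therefore needed only about every $w^2$ steps. The same fact prevents the observer from gaining much by exploiting noise or choosing its route adaptively. Our contributions are as follows.

- We prove a two-sided inverse-square bound on the value gap in arbitrary mazes with terminal walls (Theorem 1). It holds for every observer with bounded steps that satisfies Assumption 1, once the clearance and goal radius exceed a polylogarithmic threshold. It uses no smoothness or mixing, and its constants do not depend on the dimension of the state or of the maze. One action-free trajectory and a near-optimal running controller attain the guaranteed value (Theorem 2).
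- For mazes whose size is comparable to the horizon $1/(1-\gamma)$, and away from the walls, we obtain value gaps of $\tilde O((1-\gamma)^{2/3})$ for a fixed Lipschitz shape and $\tilde O(1-\gamma)$ for a fixed planar polygon (Corollary 1). We show that the inverse-square law and the exponent $2/3$ are sharp (Theorem 3), and that the law fails without isotropy.

## 2 PRELIMINARIES

### 2.1 Mentor and Observer Processes

The observer is a Markov decision process (MDP) with a standard Borel state space and discount factor $\gamma\in(0,1)$. Its transition kernel may have mass less than one. The missing mass represents a fall, which ends the episode without reward. A feature map $\psi$ assigns to each state a position in a Euclidean space $\mathcal Z$. We write $X_t=\psi(S_t)$ and choose the unit of length so that $|X_{t+1}-X_t|\le1$. The rest of the state, which we call posture, is unrestricted.

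A *maze* is a closed set $\Omega\subseteq\mathcal Z$, and the *goal* is a closed ball $\mathcal T$ of radius $\eta$. The episode ends without reward if the segment joining two consecutive positions leaves $\Omega$. Otherwise the maze does not affect the dynamics. Reaching $\mathcal T$ at time $\tau$ yields the return $\gamma^\tau$, and $V^\star$ denotes the optimal value.

The mentor is a point that moves at constant speed. Its data consist of one rectifiable path to the goal.

### 2.2 Sprints and Clearance

A *sprint* is the task of advancing a distance $r\ge0$ in a unit direction $e$ when there are no walls. Its optimal value is

$$U(s,e,r):=\sup_\pi \mathbb E_\pi[\gamma^\tau\mid S_0=s],\qquad \tau:=\inf\{t:(X_t-X_0)\cdot e\ge r\},$$

where $\tau=\infty$ if the observer falls first. Sideways motion is not penalized. We assume that values are measurable and that measurable optimal stationary policies exist for sprints and mazes. This is automatic for finite action sets.

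**Assumption 1 (Recoverable isotropic body).** There is $D\ge1$ such that, for all states $s,s'$, unit vectors $e,e'$ and $r\ge0$,

$$U(s,e,r)\ge\gamma^D\,U(s',e',r),\qquad U(s,e,1)\ge\gamma^D.$$

Thus posture and heading are worth at most $D$ steps in a sprint. This is an analogue of the bounded-span condition in average-reward RL (Bartlett & Tewari, 2009).

For example, suppose that the dynamics are equivariant under rigid motions of the plane. Suppose also that any state can be steered, without falling and in expected time at most $D$, to any state positioned within distance one. The observer can then move to a rigid copy of $s'$ at its own position and sprint from there. By Jensen's inequality, Assumption 1 holds with the same $D$ for every $\gamma$.

For $w\ge0$, we thin and thicken the walls by setting

$$\Omega^{+w}:=\{y:\operatorname{dist}(y,\Omega)\le w\},\qquad \Omega^{-w}:=\{y:B(y,w)\subseteq\Omega\}.$$

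A path in $\Omega^{-w}$ has *clearance* $w$. Let $d^{\pm w}(x)$ be the infimum of the lengths of paths from $x$ to $\mathcal T$ in $\Omega^{\pm w}$, and let $d:=d^0$. Then $d^{+w}\le d\le d^{-w}$.

The *chord* of a path is the segment joining its endpoints. Its *deviation* is the largest distance from a point of the path to the chord. Trajectories are interpolated linearly.

## 3 IMPLICIT IMITATION FROM A BALL

We first identify the speed at which the mentor should move and construct a policy from its trajectory. We then bound the value gap. All proofs are in Appendix B.

### 3.1 Ball-Derived Baseline and Bridge Construction

**Lemma 1 (Effective speed).** *Under Assumption 1, there is $c\in[1/D,1]$ such that, with $\lambda:=\log(1/\gamma)/c$,*

$$r-D\le-\lambda^{-1}\log U(s,e,r)\le r+D+1\quad\text{for all }s,e,r.\tag{1}$$

**State baseline and value gap.** A ball of speed $c$ on a shortest path supplies the baseline $b_{\mathrm V}(s):=\gamma^{d(\psi(s))/c}$. The value gap is $\Gamma^\star:=b_{\mathrm V}-V^\star$. We define the observer's *equivalent distance* $\varphi(s)$ by $V^\star(s)=\gamma^{\varphi(s)/c}$. Since $y\mapsto e^{-\lambda y}$ is $\lambda$-Lipschitz on $[0,\infty)$,

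$$|\Gamma^\star(s)|\le\lambda\,|\varphi(s)-d(\psi(s))|,\qquad\lambda\le D\log(1/\gamma).\tag{2}$$

Fix an upper bound $W\ge2$ on the clearances of interest, and set

$$\Lambda:=\log_2\frac{2DW}{1-\gamma},\qquad H:=C_1D^3\Lambda^3,\qquad G:=C_2D^4\Lambda^5.$$

Here $C_1$, and then $C_2$, are sufficiently large absolute constants. The notation $\tilde O$ hides powers of $D$ and $\Lambda$.

**Bridging policy.** A *sprint controller* supplies, for each target half-space, a stationary policy whose value from every state is at least $\gamma^D$ times the optimal value. For an equivariant body, this is a single policy up to rigid motions.

Given a path and $w\in[2G,W]$, put $T:=7\Lambda H$ and $b:=w^2/(400T)$. The observer *follows* the path in two stages.

1. Cut the path into consecutive arcs. An arc ends as soon as its length reaches $b$, its deviation reaches $w/2$, or the path ends.
2. For each arc endpoint $z$ in turn, execute a *bridge*: while the current distance $r$ to $z$ exceeds $2H$, sprint toward $z$ over a distance $r/2$.

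The *bridging policy* extends the mentor's path by $2H$ toward the center of the goal, stopping if it reaches the center, and follows the extended path.

### 3.2 Theoretical Properties of the Ball-Derived Baseline

**Theorem 1 (Inverse-square law).** *Suppose that Assumption 1 holds and $\eta\ge G$. For every maze $\Omega$, every $w\in[2G,W]$, and every state $s$ with $x=\psi(s)\in\Omega$,*

$$\Big(1-\frac{G^2}{w^2}\Big)d^{+w}(x)-G\;\le\;\varphi(s)\;\le\;\Big(1+\frac{G^2}{w^2}\Big)d^{-w}(x)+G.\tag{3}$$

The left inequality limits every observer policy. The right inequality follows from a constructive statement.

**Theorem 2 (Transfer from one trajectory).** *Suppose that Assumption 1 holds, $\eta\ge G$, and $w\in[2G,W]$. Let the mentor's path lead from $\psi(s)$ to $\mathcal T$ and have length $\ell$. In every maze in which this path has clearance $w$, the bridging policy with any sprint controller has value at least*

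$$\gamma^{\,[(1+G^2/w^2)\ell+G]/c}.$$

There is no condition on the curvature of the path. The policy uses neither the mentor's timing nor the locations of the walls.

**Corollary 1 (Value gap in large mazes).** *Let $\Omega_1$ be the closure of a bounded connected Lipschitz domain, let $\Omega=L\Omega_1$, and take $W=L$. There is $C_0$, depending only on $\Omega_1$, such that the following hold under Assumption 1 whenever $\eta\ge G$ and $L\ge C_0G^3$.*

*(a) If $x=\psi(s)$ and $\mathcal T$ lie in $\Omega$ at distance at least $C_0L^{1/3}$ from the walls, then*
$$|\varphi(s)-d(x)|\le C_0G^2L^{1/3}.$$

*(b) If $\Omega_1$ is a planar polygonal region, and $x$ and $\mathcal T$ lie in $\Omega$ at distance at least $C_0G$ from the walls, then*
$$|\varphi(s)-d(x)|\le C_0G^2\Lambda.$$

*In both cases, following one suitable path attains the resulting lower bound on $V^\star(s)$. In (b), the parameter $w$ varies along the path.*

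**Interpretations of the value gap.** Suppose that $D$ is bounded, $\gamma\to1$ and $L=\Theta(1/(1-\gamma))$, so that optimal values are of constant order. By Eq. (2), both the value gap and the loss of the path-following policy are $\tilde O((1-\gamma)^{2/3})$ in case (a) and $\tilde O(1-\gamma)$ in case (b).

Theorem 2 also certifies that a baseline is not optimistic. Suppose that the mentor's path has clearance $w+G$ and that neighborhoods have radius at most $G$. An observer in a neighborhood can first join the path. Hence a ball of speed at most $c/(1+G^2/w^2)$, with its reward delayed by $3G/c$ steps, never overestimates $V^\star$ on these neighborhoods. This is the condition under which baseline injection preserves optimality (Anonymous, 2026, Corollary 1).

## 4 RELATED WORK

**Implicit imitation and cross-embodiment learning.** The setting, the value gap and the term *bridge* come from Anonymous (2026). Finite-sample guarantees for state-only data, such as those of Sun et al. (2019) and Song et al. (2024), use a shared state space. Guiding a complex body with a simple one is an established idea. Examples include symmetric motion primitives (Frazzoli et al., 2005), tracking of reduced-order plans (Herbert et al., 2017) and morphological transfer (Hejna et al., 2020). Our contribution is a sharp comparison with the observer's *optimal* value that holds for a whole class of stochastic bodies.

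**Cross-MDP correspondence and value mismatch.** Bisimulation metrics and approximate homomorphisms bound value differences by accumulating one-step discrepancies (Ferns et al., 2004; Taylor et al., 2008). Hierarchical analyses accumulate an error for each subgoal or abstract transition (Nachum et al., 2019; Jothimurugan et al., 2021). We allow one-step discrepancies of constant order and derive the cancellation between them from Assumption 1.

**Homogenization and constrained fluctuations.** The closest mathematical results concern effective large-scale dynamics. Burago (1992) showed that a periodic metric stays within bounded distance of a norm, and Tran & Yu (2021) obtained the rate $\varepsilon$ for convex first-order Hamilton–Jacobi equations. Here $\varepsilon$ plays the role of $1/L$. With diffusion, the optimal general rate is $\sqrt\varepsilon$ (Qian et al., 2024).

The rate improves to $\varepsilon|\log\varepsilon|$ for uniformly convex vanishing viscosity (Chaintron & Daudin, 2025; Cirant & Goffi, 2025) and for quadratic periodic homogenization (Liu et al., 2026). See also arXiv:2612.24880 for power-law energies. These improvements concern domains without walls, and Chaintron & Daudin list boundaries and homogenization as further questions. For a class of state-constrained equations, Han & Tu (2022) obtain $\sqrt\varepsilon$.

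Corollary 1 gives $\varepsilon^{2/3}$ and $\varepsilon$, up to logarithms, with walls and arbitrary hidden dynamics present together. Our model has discrete time and bounded steps, so it does not formally contain these equations. The exponent $1/3$ is known for Brownian motion constrained by a circle (Ferrari & Spohn, 2005).

Our proofs also borrow four ideas:

- Doob's conditioning, as used in control by Todorov (2006).
- Control of transversal motion through the curvature of a limit shape (Newman & Piza, 1995).
- Dyadic martingale decompositions (Peligrad & Utev, 2005; Peligrad et al., 2007).
- Payment for deviations by excess length (Jones, 1990).

## 5 SHARPNESS

We use explicit observers to answer two questions.

- **Q1.** Can the exponents in Theorem 1 and Corollary 1(a) be improved?
- **Q2.** Does the inverse-square law need isotropy?

### 5.1 Setup

Let $\Omega$ be the half-annulus with polar coordinates $L\le\rho\le2L$ and $0\le\theta\le\pi$. Set $\gamma=1-1/L$, $W=L$, $D=3$ and $\eta=G$. Place the start at angle $\pi/4$ and the center of the goal at angle $3\pi/4$. Both have radius $L+AL^{1/3}$, where $A\ge C_0+1$ is a fixed constant.

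### 5.2 Main Result

**Theorem 3 (Sharpness in both directions).** *For all sufficiently large $L$, there are two observers, each satisfying Assumption 1 with $D=3$ and $c=1/2$, whose initial states satisfy respectively*

$$\varphi(s)-d(x)\ge L^{1/3}/100\qquad\text{and}\qquad\varphi(s)-d(x)\le-L^{1/3}/100.$$

*Their value gaps have opposite signs and magnitude $\Omega((1-\gamma)^{2/3})$. On neither side of Eq. (3) can $w^{-2}$ be replaced by $w^{-2-\epsilon}$ for a fixed $\epsilon>0$, even with a larger polylogarithmic factor.*

This answers Q1. The first observer has sideways noise and must keep away from the curved wall. The second is deterministic and has a gait that is slightly faster on curves.

### 5.3 Failure without Isotropy

For Q2, consider a planar body with four gaits, whose steps are $(\pm\frac12,\pm\frac12)$. Changing gait costs one idle step. Posture is worth at most one step in each fixed direction, but the speed depends on the direction.

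In open space, this body reaches a goal at horizontal distance $\ell$ in $2\ell+O(1)$ steps. In a horizontal corridor of half-width $w$, no gait can be used for more than $4w$ consecutive steps. It then needs at least $2\ell+\ell/(2w)-O(1)$ steps. The mentor's straight path is the same in both mazes, so at any mentor speed the relative error is at least of order $1/w$ in one of them.

## 6 CONCLUSION

We bounded the value gap between a ball and every recoverable isotropic body with bounded steps, in mazes with terminal walls. One effective speed determines the optimal value up to an error that decays with the square of the clearance, and this rate is sharp up to logarithmic factors. In such mazes, an observer that has learned to run straight can obtain the guaranteed value from one action-free trajectory.

## A NOTATION AND TECHNICAL PRELIMINARIES

Note that $\Lambda\ge2$. Unless stated otherwise, $O(\cdot)$ hides absolute constants.

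### A.1 Concentration Inequalities

We use two standard inequalities. If $Z$ is a real supermartingale with increments bounded in absolute value by $B$, Azuma's inequality gives

$$\Pr\big(\max_{t\le n}Z_t-Z_0\ge y\big)\le e^{-y^2/(2nB^2)}.$$

If $M$ is a Hilbert-space martingale with $M_0=0$ and increments bounded in norm by constants $B_i$, then Pinelis (1994, Theorem 3.5) gives

$$\Pr(|M_n|\ge y)\le2e^{-y^2/(2\sum_iB_i^2)}.$$

### A.2 Dyadic Decomposition

Let $Y$ be an adapted process with $Y_0=0$ and increments of norm at most one, and let $n=2^K$. For a dyadic interval $I=[i,j]\subseteq[0,n]$, put $m_I:=\mathbb E[Y_j-Y_i\mid\mathcal F_i]$ and $\mathcal F_I:=\mathcal F_i$. Let $I^-$ and $I^+$ be its halves. Since $m_I=m_{I^-}+\mathbb E[m_{I^+}\mid\mathcal F_I]$, telescoping over the scales gives

$$Y_n=\sum_{t<n}\big(Y_{t+1}-\mathbb E[Y_{t+1}\mid\mathcal F_t]\big)+\sum_{k=0}^{K-1}\ \sum_{|I|=2^{k+1}}\big(m_{I^+}-\mathbb E[m_{I^+}\mid\mathcal F_I]\big)+m_{[0,n]}.\tag{4}$$

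The first sum, and the inner sum for each $k$, are sums of martingale differences.

### A.3 Chords

**(G1)** A path of length at most $\ell$ that is longer than its chord by $\delta$ has deviation at most $\sqrt{\ell\delta/2}$.

Indeed, let a point of the path have distances $p,q$ from the endpoints, and let the chord have length $k$. The angle-bisector formula gives a point of the chord at squared distance

$$pq\big(1-k^2/(p+q)^2\big)\le\big((p+q)^2-k^2\big)/4\le\ell\delta/2.$$

**(G2)** If a path has deviation $h$, every point of its chord is within $h$ of the path. By continuity, each point of the chord is the orthogonal projection of a point of the path onto the line through the chord.

## B PROOFS

### B.1 Proof of Lemma 1

Put $\beta:=\log(1/\gamma)$ and

$$f_-(r):=-\log\sup_{s,e}U(s,e,r),\qquad f_+(r):=-\log\inf_{s,e}U(s,e,r).$$

Both functions are nondecreasing. The step bound and Assumption 1 give $\beta r\le f_-\le f_+\le f_-+\beta D$ and $f_+(1)\le\beta D$.

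Concatenating sprints shows that $f_+$ is subadditive. Hence $\lambda:=\lim_{r\to\infty}f_+(r)/r$ exists, $f_+(r)\ge\lambda r$, and $\beta\le\lambda\le\beta D$.

A sprint overshoots its target by less than one, so the Markov property gives $f_-(r+r'+1)\ge f_-(r)+f_-(r')$. Therefore $kf_-(r)\le f_+(k(r+1))$ for all $k$, and $f_-(r)\le\lambda(r+1)$.

Combining these inequalities proves Eq. (1) with $c=\beta/\lambda$. ∎

We will need one consequence. For every policy, unit vector $e$ and bounded stopping time $\sigma$,

$$\mathbb E\big[\gamma^\sigma e^{\lambda(X_\sigma-X_0)\cdot e}\big]\le e^{3\lambda D},\tag{5}$$

where failed episodes contribute zero. To see this, take $R$ larger than the bound on $\sigma$. Run the policy until $\sigma$, and then sprint optimally to the half-space at distance $R$ from $X_0$. By Eq. (1),

$$\mathbb E\big[\gamma^\sigma e^{-\lambda(R-(X_\sigma-X_0)\cdot e+D+1)}\big]\le U(S_0,e,R)\le e^{-\lambda(R-D)}.$$

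### B.2 Conditioning on Success

Fix a stationary policy $\pi$ for a maze or a sprint. Let $u$ be its value function, which equals one on the target, and let $\tau$ be the time at which the target is reached. Outside the target, and where $u(s)>0$, define

$$Q(ds'\mid s):=\gamma\,P^\pi(ds'\mid s)\,\mathbf 1\{\text{no wall is hit}\}\,u(s')/u(s).$$

The Bellman equation makes $Q$ a probability kernel. Put $\Phi_t:=-\lambda^{-1}\log u(S_t)\ge0$.

A *run* is a $Q$-chain frozen at a stopping time $\sigma\le\tau$. Freezing a run earlier gives a run. Conditionally on the past, the remainder of a run is also a run.

For a bounded stopping time $\sigma\le\tau$ and an $\mathcal F_\sigma$-measurable $F\ge0$, multiplying the transition densities gives

$$\mathbb E_Q\big[Fe^{\lambda(\Phi_\sigma-\Phi_0)}\big]\le\mathbb E_\pi[\gamma^\sigma F].\tag{6}$$

Similarly, $\mathbb E_\pi[\gamma^\tau\mathbf 1_E]=u(S_0)\,Q(E\cap\{\tau<\infty\})$ for events $E$ determined at time $\tau$. In the rest of this subsection and in B.3, expectations are under $Q$.

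**Lemma 2 (Progress must be paid for).** *For a run ending at $\sigma$, the process $\Phi_t+c(t\wedge\sigma)$ is a supermartingale. In particular, $c\,\mathbb E\sigma\le\mathbb E[\Phi_0-\Phi_\sigma]$. Moreover, for every $n$,*

$$|\mathbb E[X_n-X_0]|\le\mathbb E[\Phi_0-\Phi_n]+3D.\tag{7}$$

*Proof.* Apply Eq. (6) to one step with $F=1$. Jensen's inequality shows that $\Phi$ decreases by at least $c$ in conditional expectation. The bound on $\mathbb E\sigma$ follows by Fatou's lemma.

Next apply Eq. (6) at time $n\wedge\sigma$ with $F=e^{\lambda(X_n-X_0)\cdot e}$. Equation (5) and Jensen's inequality give

$$\mathbb E[(X_n-X_0)\cdot e+\Phi_n-\Phi_0]\le3D.$$

Maximizing over $e$ proves Eq. (7). ∎

**Lemma 3 (Fast runs do not wander).** *Consider a run, an integer $n=2^K$, and a unit vector $e$ in any Euclidean space containing $\mathcal Z$. Let $Y_t$ be the component of $X_t-X_0$ orthogonal to $e$, and put*

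$$\Delta:=\mathbb E[\Phi_0-\Phi_n-(X_n-X_0)\cdot e]+3D\ge0.$$

*Then*

$$\mathbb E|Y_n|^2\le50n\Delta+24Dn(K+1)^2.$$

*Proof.* For a dyadic interval $I=[i,j]$, put $M_I:=\mathbb E[X_j-X_i\mid\mathcal F_i]$ and $a_I:=\mathbb E[\Phi_i-\Phi_j\mid\mathcal F_i]$. Since $|M_I|\le|I|$, Eq. (7) gives

$$|m_I|^2=(|M_I|+M_I\cdot e)(|M_I|-M_I\cdot e)\le2|I|\,(a_I+3D-M_I\cdot e).\tag{8}$$

Summing over the intervals of length $2^k$ and taking expectations yields

$$\mathbb E\sum_{|I|=2^k}|m_I|^2\le2^{k+1}\Delta+6Dn.$$

Martingale differences are orthogonal, and centering does not increase a second moment. Equation (4) therefore gives

$$\|Y_n\|_{L^2}\le\sqrt n+\sum_{k=0}^K\sqrt{2^{k+1}\Delta+6Dn}\le5\sqrt{n\Delta}+(1+\sqrt6)(K+1)\sqrt{Dn}.$$

Squaring proves the claim. ∎

### B.3 Proof of the Left Inequality in Theorem 1

Equation (7) bounds the norm of the expected displacement. We first strengthen it to a bound on the expected norm. We then show that a bent trajectory must pay more.

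**Lemma 4 (Cost of a chord).** *Let $g:=24000D^3\Lambda^3$. Every run with $\sigma\le n\le W^2$ satisfies*

$$\mathbb E|X_\sigma-X_0|\le\mathbb E[\Phi_0-\Phi_\sigma]+g.$$

*Proof.* Put $J:=\log_2(2n)\le2\Lambda$ and $h:=1000D^3J^2$. If $n\le h$, the claim is immediate, so assume $n>h$.

Add one dimension to $\mathcal Z$, and let $o$ be the point at height $h$ above $X_0$. Then $R_t:=|X_t-o|\in[h,2n]$. We use the potential $f(R):=R-h\log R$.

Split the run into blocks. A block starting at time $t<\sigma$ with $R_t=R$ has length $m$, the largest power of two not exceeding $cR/100$. Thus $cR/200<m\le cR/100$ and $1+\log_2m\le J$.

Condition on $\mathcal F_t$. Put $e:=(X_t-o)/R$, $\xi:=X_{t+m}-X_t$ and $a:=\mathbb E[\Phi_t-\Phi_{t+m}]$. Since $|\xi|\le R/100$,

$$R_{t+m}-R\le\xi\cdot e+|\xi^\perp|^2/R,$$

where $\xi^\perp$ is the component orthogonal to $e$. Lemma 3, applied to this block, gives

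$$\mathbb E[R_{t+m}-R]\le a+3D-\Delta+\frac mR\,(50\Delta+24DJ^2)\le a+4DJ^2.$$

We have $f'(R)=1-h/R\in[0,1]$, and $f''\le2h/R^2$ on $[0.99R,\infty)$. Hence

$$\mathbb E[f(R_{t+m})-f(R)]\le a+4DJ^2-\frac{ha}R+\frac{hm^2}{R^2}.$$

Let $p$ be the conditional probability that this block is the last one. Lemma 2 gives $a\ge cm(1-p)$, so

$$-\frac{ha}R+\frac{hm^2}{R^2}\le-\frac{hm}R\Big(c-\frac mR\Big)+ph\le-\frac{0.99\,hc^2}{200}+ph\le-4DJ^2+ph.$$

The expected increase of $f$ in the block is therefore at most $a+ph$. At most one block is last, so summing over blocks gives

$$\mathbb E[f(R_\sigma)-f(h)]\le\mathbb E[\Phi_0-\Phi_\sigma]+h.$$

Finally, $f(R_\sigma)-f(h)\ge|X_\sigma-X_0|-h-hJ$, and $2h+hJ\le3hJ\le g$. ∎

**Lemma 5 (Cost of a deviation).** *Consider a run with $\sigma\le n=2^K\le W^2$ and $K\ge1$. Let $\mathrm{dev}$ be the deviation of its trajectory. Then*

$$\mathbb E\Big[|X_\sigma-X_0|+\frac{\mathrm{dev}^2}{Kn}\Big]\le\mathbb E[\Phi_0-\Phi_\sigma]+2Kg.$$

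*Proof.* Let $\ell_k$ be the length of the polygon through the positions at multiples of $2^k$. Thus $\ell_0\ge\dots\ge\ell_K=|X_\sigma-X_0|$. With $a:=\mathbb E[\Phi_0-\Phi_\sigma]$, Lemma 4 gives $\mathbb E\ell_k\le a+gn/2^k$.

By (G1), the polygon at level $k$ lies within $\sqrt{2^k(\ell_k-\ell_{k+1})}$ of the polygon at level $k+1$. Summing these distances and applying Cauchy–Schwarz gives

$$\mathrm{dev}^2\le K\sum_{k=0}^{K-1}2^k(\ell_k-\ell_K).$$

Therefore $\mathbb E\,\mathrm{dev}^2\le K[(n-1)(a-\mathbb E\ell_K)+Kgn]$. Rearranging and using $n/(n-1)\le2$ proves the claim. ∎

**Proposition 1 (Every run is close to a short polygon).** *Let $w\in[2G,W]$. For every run, there is a random polygon from $X_0$ to $X_\sigma$ that lies within distance $w$ of the trajectory and has expected length at most*

$$(1+G^2/w^2)\,\mathbb E[\Phi_0-\Phi_\sigma]+G.$$

*Proof.* Let $n=2^K$ be the largest power of two not exceeding $w^2/(32\Lambda^2g)$. For large $C_2$, we have $1\le K\le2\Lambda$.

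Cut the run into pieces at stopping times. A piece ends when it has lasted $n$ steps, when the run ends, or when its deviation is at least $w/2$. In the last case, call it *bent*.

One step increases the deviation by at most one, so every piece has deviation at most $w$. By (G2), the polygon formed by the chords lies within $w$ of the trajectory.

A bent piece satisfies $\mathrm{dev}^2/(Kn)\ge4\Lambda g\ge2Kg$. By Lemma 5, the conditional expected chord length of a piece is therefore at most its expected decrease in $\Phi$ plus $4\Lambda g$ times the probability that it is not bent.

At most $1+\sigma/n$ pieces are not bent. Put $a:=\mathbb E[\Phi_0-\Phi_\sigma]$. Lemma 2 gives $\mathbb E\sigma\le Da$, and it shows that the expected decreases in $\Phi$ sum to at most $a$. The expected length is thus at most

$$a+4\Lambda g\,(1+Da/n)\le\big(1+256D\Lambda^3g^2/w^2\big)a+4\Lambda g.$$

Since $D\Lambda^3g^2=O(D^7\Lambda^9)$, the claim follows for large $C_2$. ∎

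*Proof of the left inequality.* There is nothing to prove if $V^\star(s)=0$. Otherwise, condition an optimal stationary policy and take $\sigma=\tau$. Then $\Phi_0=\varphi(s)$ and $\Phi_\tau=0$. The trajectory lies in $\Omega$ and ends in $\mathcal T$, so the polygon of Proposition 1 joins $x$ to $\mathcal T$ in $\Omega^{+w}$. Hence

$$d^{+w}(x)\le(1+G^2/w^2)\varphi(s)+G,$$

which implies the left inequality in Eq. (3). ∎

### B.4 Proof of Theorem 2 and the Right Inequality in Theorem 1

We say that an outcome is achieved at *cost* $a$ if, in open space, $\mathbb E_\pi[\gamma^t\mathbf 1_E]\ge e^{-\lambda a}$. Here $E$ is the event that the outcome occurs and $t$ is its completion time. Costs of consecutive stages add when their bounds are uniform over the possible starting states.

**Lemma 6 (Sprints stay straight).** *Let $H\le r\le W^2$. From any state, a sprint controller completes the sprint $(e,r)$ while staying within $\sqrt{Hr}$ of the segment $[X_0,X_0+re]$, at cost $r+4D$.*

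*Proof.* Condition the sprint policy as in B.2. By Eq. (1) and the definition of a sprint controller,

$$\big|\Phi_t-\big(r-(X_t-X_0)\cdot e\big)\big|\le3D\quad\text{for all }t.\tag{9}$$

Choose $n=2^K\in[8Dr,16Dr)$, so that $K\le4\Lambda$, and put $z:=10\Lambda$.

*Duration and forward coordinate.* The supermartingale $Z_t:=\Phi_t+c(t\wedge\tau)$ has increments bounded by $8D$. With $Q$-probability at least $1-e^{-z}$,

$$\max_{t\le n}Z_t-Z_0<y:=8D\sqrt{2nz}=O\big(\sqrt{D^3\Lambda r}\big).$$

For large $C_1$, we have $y\le r$ and $Z_0\le2r$. Thus $Z_n<3r<cn$, which forces $\tau<n$. By Eq. (9), the forward coordinate $(X_t-X_0)\cdot e$ always lies in $[-y-6D,\,r+1]$.

*Sideways coordinate.* Fix $t\le n$ and freeze the run at $t\wedge\tau$. Equations (8) and (9) give the pointwise bound $|m_I|^2\le18D|I|$.

In each of the $K+1$ martingales in Eq. (4), the squared increment bounds sum to at most $36Dn$. By Pinelis's inequality, each martingale has norm at most $\sqrt{72Dnz}$, except with probability $2e^{-z}$. A union bound over the martingales and over $t$ gives

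$$\max_{t\le n}|Y_t|\le(K+1)\sqrt{72Dnz}+\sqrt{18Dn}=O\big(\sqrt{D^2\Lambda^3r}\big).$$

The total failure probability is at most

$$(1+2n(K+1))e^{-z}\le3\cdot2^{8\Lambda}e^{-10\Lambda}\le2^{-\Lambda}\le1-\gamma.$$

For large $C_1$, the two coordinate bounds place the trajectory within $\sqrt{Hr}$ of the segment. This event has $Q$-probability at least $\gamma\ge e^{-\lambda}$, and $u(S_0)\ge e^{-\lambda(r+3D)}$. Its cost is therefore at most $r+4D$. ∎

**Lemma 7 (Bridges).** *From any state at distance $r\le W^2$ from $z$, a bridge ends within $2H$ of $z$ and stays within $6\sqrt{Hr}$ of $[X_0,z]$, at cost $r+5\Lambda H$.*

*Proof.* Let $x_j$ be the starting position of sprint $j$, and let $r_j:=|x_j-z|>2H$. On the event of Lemma 6,

$$r_{j+1}\le\sqrt{r_j^2/4+Hr_j/2}\le r_j/2+H/2\le3r_j/4.$$

There are thus at most $5\Lambda$ sprints.

We show by induction that the cost is at most $r+kH$ when at most $k$ sprints are needed. The first sprint costs $r/2+4D$, and the remainder costs at most $r/2+H/2+(k-1)H$. Since $4D\le H/2$, the induction closes.

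Both sprint $j$ and the next segment $[x_{j+1},z]$ lie within $\sqrt{Hr_j/2}$ of $[x_j,z]$. These distances sum to at most $\sqrt{Hr/2}/(1-\sqrt3/2)\le6\sqrt{Hr}$. ∎

**Proposition 2 (Following a path).** *Let $w\in[2G,W]$, and consider a path of length $\ell$. From any state within $2H$ of its start, the observer follows it to within $2H$ of its end while staying within $3w/4$ of it, at cost*

$$(1+G^2/w^2)\ell+G/2.$$

*Proof.* By Lemma 7, the bridge for an arc costs at most the chord length plus $2H+5\Lambda H\le T$.

Call an arc bent if its deviation reaches $w/2$. By (G1), a bent arc is longer than its chord by at least $w^2/(2b)\ge T$. Its bridge therefore costs no more than its arc length. In particular, there are finitely many bent arcs.

There are at most $1+\ell/b$ other arcs, so the total cost is at most

$$\ell+T(1+\ell/b)=(1+400T^2/w^2)\ell+T.$$

Each bridge stays within $2H+6\sqrt{H(b+2H)}\le11H+w/8$ of its chord. By (G2), that chord lies within $w/2$ of the path. For large $C_2$, we have $400T^2\le G^2$, $T\le G/2$ and $11H\le w/8$. ∎

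*Proof of Theorem 2.* Apply Proposition 2 to the extended path. The ball of radius $2H$ about its endpoint lies in $\mathcal T$. The observer stays within $3w/4+2H\le w$ of the original path, so it hits no wall. The extension adds at most $4H\le G/2$ to the cost, and reaching the goal earlier only increases the return. ∎

Taking the infimum over paths in $\Omega^{-w}$ proves the right inequality in Eq. (3).

### B.5 Proof of Corollary 1

In this subsection, $O(\cdot)$ may depend on $\Omega_1$. We have $d(x)=O(L)$.

**An inward vector field.** Let $\delta$ be the signed distance to $\partial\Omega_1$, positive inside. There are a bounded Lipschitz vector field $v$ and $\epsilon_0>0$ such that

$$\delta(y)\ge-\epsilon\ \Longrightarrow\ \delta(y+\epsilon v(y))\ge\epsilon\qquad(0<\epsilon\le\epsilon_0).\tag{10}$$

To construct $v$, cover the boundary by finitely many charts in which $\Omega_1$ is the epigraph of a Lipschitz function in a direction $n_i$. Near the boundary in each chart, $\delta$ increases along $n_i$ at a rate of at least some $\kappa>0$.

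Take a subordinate Lipschitz partition of unity $\chi_i$ near the boundary, and set $v:=(2/\kappa)\sum_i\chi_in_i$. Making the displacements $(2\epsilon/\kappa)\chi_i(y)n_i$ one after another increases $\delta$ by at least $2\epsilon$. At interior points away from the boundary, Eq. (10) holds because $v$ is bounded.

**Part (a).** For $1\le w\le\epsilon_0L$, the map $y\mapsto y+wv(y/L)$ sends $\Omega^{+w}$ into $\Omega^{-w}$. It has Lipschitz constant $1+O(w/L)$ and moves points by $O(w)$.

Apply it to a nearly shortest path in $\Omega^{+w}$, and reconnect the endpoints by segments. For $w\le L^{1/3}$, these segments have clearance $w$ when $C_0$ is large. Thus

$$d^{-w}(x)-d^{+w}(x)=O(w).\tag{11}$$

Theorem 1 with $w=L^{1/3}$ now gives

$$|\varphi(s)-d(x)|=O(w+G^2L/w^2+G)=O(G^2L^{1/3}).$$

Theorem 2 supplies the policy.

**Part (b), upper bound on $\varphi$.** A shortest path $y(t)$, parametrized by length, consists of $O(1)$ segments. Let $\rho(t)$ be the distance along it to the nearest vertex or endpoint. Put

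$$w(t):=2G\sqrt{1+\rho(t)},\qquad q(t):=w(t)\,v(y(t)/L).$$

By Eq. (10), the path $y+q$ has clearance $w(t)$ at parameter $t$. Also $|q'|=O(G/\sqrt{1+\rho})$.

On a segment with direction $e$, we have $|e+q'|\le1+e\cdot q'+|q'|^2/2$. The linear term integrates to $O(G)$, since $|q|=O(G)$ at both ends. The quadratic term integrates to $O(G^2\Lambda)$. Hence $y+q$ has length at most $d(x)+O(G^2\Lambda)$.

Cut this path into $O(\Lambda)$ parts on which $2^j\le1+\rho\le2^{j+1}$. Such a part has length $O(G2^j)$ and clearance $2G2^{j/2}$. By Proposition 2, following it costs its length plus $O(G)$.

Connecting the two ends to $x$ and to the interior of $\mathcal T$ costs a further $O(G)$. Thus $\varphi(s)\le d(x)+O(G^2\Lambda)$, and this bound is attained by following one path.

**Part (b), lower bound on $\varphi$.** Let $\mathcal C$ consist of $0$, $d(x)$ and the values of $d$ at the corners of $\Omega$. Apart from total length $O(1)$, we can cover $[0,d(x)]$ by $O(\Lambda)$ nonoverlapping subintervals $[a,a']$ such that

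$$a'-a\ge2,\qquad\operatorname{dist}([a,a'],\mathcal C)\ge2(a'-a).$$

To do so, cut each gap of $\mathcal C$ at its midpoint and at distances $(3/2)^j$ from the nearer end. Discard the two end intervals and those shorter than two.

Consider the conditioned optimal policy and one such interval. Let $\sigma_1$ and $\sigma_2$ be the first times at which $d(X_t)\le a'$ and $d(X_t)\le a$. Then $d(X_{\sigma_1})\in(a'-1,a']$. Since $d$ is 1-Lipschitz for the shortest-path metric of $\Omega$, every corner is at shortest-path distance at least $2(a'-a)$ from $X_{\sigma_1}$.

Let $\sigma$ be the first later time at which the shortest-path distance from $X_{\sigma_1}$ is at least $a'-a-1$. Then $\sigma\le\sigma_2$, and the distance at time $\sigma$ is at most $a'-a$. The corresponding shortest path meets no corner and is therefore straight. Hence $|X_\sigma-X_{\sigma_1}|\ge a'-a-1$.

Proposition 1 with $w=L$, together with Lemma 2, gives

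$$\mathbb E[\Phi_{\sigma_1}-\Phi_{\sigma_2}]\ge\mathbb E[\Phi_{\sigma_1}-\Phi_\sigma]\ge a'-a-1-2G.$$

The time intervals $[\sigma_1,\sigma_2]$ do not overlap, and $\Phi$ is a nonnegative supermartingale. Summing yields $\varphi(s)\ge d(x)-O(G\Lambda)$. ∎

### B.6 Proof of Theorem 3

Put $w:=L^{1/3}$. Here $G$ is polylogarithmic in $L$, and $O(\cdot)$ may depend on $A$. Both observers below have compact action sets and continuous transitions. As the maze and targets are closed, optimal stationary policies exist.

The function $L\theta$ is 1-Lipschitz along paths in $\Omega$, so $d(x)\ge\pi L/2-G$.

For an upper bound, descend linearly to the inner circle while $L\theta$ advances by $w^2$, follow the circle, and ascend in the same way. During descent and ascent, the length per unit of $L\theta$ is $1+O(w^{-2})$. Thus

$$\pi L/2-G\le d(x)\le\pi L/2+O(1).\tag{12}$$

**An observer for which the ball is optimistic.** The state is the position. An action is a unit vector $e$, and the step is $(e\pm e^\perp)/2$ with a fair random sign. Sprint values depend only on $r$, and a constant action advances by $1/2$ at each step. Assumption 1 therefore holds, and $c\ge1/2$.

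Put $\lambda_0:=2\log(1/\gamma)$, which is at most $1/2$ for large $L$. Let $f$ be smooth with $p:=|\nabla f|\le2$, second derivatives $O(w^{-2})$ and third derivatives $O(w^{-3})$. Let $\alpha$ be the angle between $e$ and $\nabla f$. By Taylor's formula, the two possible increments of $f$ are $\mu\pm\nu$, where

$$\mu=\tfrac p2\cos\alpha+\tfrac18\operatorname{tr}\nabla^2f+O(w^{-3}),\qquad\nu^2\le p^2(1-\cos\alpha)+O(w^{-4}).$$

Using $\log\cosh y\le y^2/2$ and $\lambda_0p\le1$, we obtain, for every action,

$$\lambda_0^{-1}\log\mathbb E\,e^{\lambda_0(f(X_1)-f(X_0))}\le\tfrac12\Big(p+\tfrac14\operatorname{tr}\nabla^2f\Big)+O(w^{-3}).\tag{13}$$

If the right-hand side is at most $1/2$, then $\gamma^te^{\lambda_0f(X_t)}$ is a supermartingale under every policy. Setting it to zero after a collision preserves this property.

For linear $f$ with $p=1$, the error terms vanish. It follows that $U(s,e,r)\le e^{-\lambda_0r}$, so $c=1/2$ and $\lambda=\lambda_0$.

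Now put $\xi:=(\rho-L)/w$ and $\kappa:=1/(128w^2)$, and take

$$f:=(1+\kappa)L\theta-\tfrac18e^{-\xi}.$$

This function satisfies the derivative bounds within distance one of $\Omega$. On $\Omega$, its tangential derivative lies in $[\frac12,\,1+\kappa-\xi/(2w^2)]$ and its radial derivative is $e^{-\xi}/(8w)$. Since $\theta$ is harmonic,

$$p\le1+\kappa-\frac{\xi}{2w^2}+\frac{e^{-2\xi}}{64w^2},\qquad\operatorname{tr}\nabla^2f=-\frac{e^{-\xi}}{8w^2}+O(w^{-4}).$$

Consequently,

$$p+\tfrac14\operatorname{tr}\nabla^2f\le1+\kappa-\frac{\xi/2+e^{-\xi}/64}{w^2}+O(w^{-4})\le1-\frac1{128w^2}+O(w^{-4}).$$

For large $L$, the right-hand side of Eq. (13) is at most $1/2$. Optional stopping gives

$$\varphi(s)\ge\min_{\mathcal T}f-f(x)\ge(1+\kappa)(\pi L/2-G)-1.$$

By Eq. (12), $\varphi(s)-d(x)\ge(\pi/256-o(1))L^{1/3}$, and $\pi/256>1/100$.

**An observer for which the ball is pessimistic.** Put $R:=L+1$ and $\kappa:=R^{-2/3}/4$. This observer is deterministic and has two modes.

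- In walking mode, it can take any step of length at most $1/2$.
- In orbit mode, its state records an oriented circle of radius $R$ through its position. Each step advances by arc length $(1+\kappa)/2$ along that circle.

Changing the mode or the circle takes one idle step.

An arc of length $a$ on such a circle has chord length at most $a-(a/25)\min\{1,a^2/R^2\}$. For $k$ orbit steps, $a=k(1+\kappa)/2$. When $L$ is large, the displacement therefore exceeds $k/2$ by at most

$$\max_{a\ge0}\Big(\kappa a-\frac a{25}\min\{1,a^2/R^2\}\Big)\le2\kappa^{3/2}R\le\tfrac12.$$

Every orbit segment, except possibly the first, is preceded by an idle step. The displacement in $n$ steps is thus at most $(n+1)/2$. Every optimal sprint time lies in $[2r-1,2r+2]$, so Assumption 1 holds with $D=3$ and $c=1/2$.

In the maze, the observer starts in walking mode and descends to radius $R$ as in the proof of Eq. (12). It orbits the origin and then walks up to the goal. The walking parts have length $O(w^2)$, and $\kappa w^2=O(1)$. Hence

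$$\varphi(s)\le\frac{\pi L/2}{1+\kappa}+O(1),$$

and Eq. (12) gives $\varphi(s)-d(x)\le-(\pi/8-o(1))L^{1/3}$.

**Consequences.** In both examples, $\lambda=\Theta(1/L)$ and $\lambda d(x)=O(1)$. Thus $|\Gamma^\star(s)|=\Omega(L^{-2/3})$, with opposite signs.

Suppose that one side of Eq. (3) held with $w^{-2-\epsilon}$ and polylogarithmic factors. Taking $w=L^{1/(3+\epsilon)}$ and using Eq. (11) would bound the error on that side by $\tilde O(L^{1/(3+\epsilon)})$. This contradicts the corresponding example. ∎

## C DISCUSSION AND LIMITATIONS

Our results concern the accuracy of the mentor's baseline and the value of the bridging policy. They do not bound the number of samples needed to learn a sprint controller, and they do not analyze the training dynamics of MB-I2L.

Assumption 1 applies to every state that has not been declared a fall. A posture from which the observer survives only with probability $q$ forces $D$ to be at least of order $\log(1/q)/\log(1/\gamma)$. Bounds with fixed $D$ as $\gamma\to1$ therefore require increasingly reliable recovery. We have not verified the assumption for any particular simulated robot. The assumption that collisions end the episode also matters, since a body that gains speed by pushing against walls could beat the ball.

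The theorems are informative only when the maze is large relative to the body. The constants and the powers of $D$ and $\Lambda$ in $G$ are not optimized and are far too large for numerical use. Obstacles that can be passed only in special postures leave no clearance, so our guarantee does not cover them. This distinction is consistent with the contrast between AntMaze and HopperHurdle-Long reported by Anonymous (2026), although we do not claim that it explains those experiments quantitatively.
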